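# The price of unknown noise in heteroskedasticity testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for equality of variances that assume Gaussian noise mistake heavy tails for heteroskedasticity. With one observation per variance, the two are known to be indistinguishable. This article determines the cost of distinguishing them when each of $n$ units contributes a few observations. Let each unit follow its own linear model. Let $\gamma_i^2$ be the variance of $\|u\|_4^4$ for a uniformly random unit vector $u$ in the residual space of unit $i$, and let $\nu$ count the units with at least two residual degrees of freedom. For tests that are valid under unknown noise, the sharp squared separation rate at Gaussian noise is
$$\Big(\big(\textstyle\sum_i\gamma_i^2\big)^{1/2}+\log(2+\nu)\Big)^{-1}$$
for every collection of designs of bounded size. The rate is $n^{-1/2}$ when each unit has two duplicated treatments. It is $1/\log n$ for triplicates, three matched pairs, or a $3\times3$ Latin square.

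Sharp rates under worst-case noise are obtained for unbalanced one-way layouts and for nonparametric regression with an arbitrary variance profile. If the regression function changes by at most $\Delta$ between design points, the squared rate is $1\wedge(n^{-1/2}+\Delta^4)$ with duplicates and $1\wedge(1+\Delta)n^{-1/2}$ with triplicates. These lower bounds rest on polynomial identities that trade heteroskedasticity for a change of noise law.

## 1 Introduction

Suppose each of $n$ units contributes a short vector of observations
$$Y_i=\mu_i+V_i^{1/2}\xi_i\in\mathbb R^{m_i},\qquad i=1,\dots,n,\tag{1}$$
where $m_i\le m$ and $m$ is fixed. The coordinates $\xi_{ij}$ are independent draws from a law $P$ with mean zero and variance one. The means $\mu_i$, the variances $V_i$ and the law $P$ are unknown. The question is whether $V_1=\dots=V_n$.

Bartlett [3] gave the classical test for Gaussian noise. Box [4] showed that its level depends heavily on the kurtosis, which led to the robust tests of Levene [14] and of Brown and Forsythe [6]. Those tests are justified for a few large groups, where the data reveal the shape of the noise. Many experiments have the opposite form. In a gene expression study, thousands of genes each have their own linear model and variance, but only a handful of observations [17].

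Kotekal and Kundu [13] identified the basic obstruction in nonparametric regression with one observation per design point. For an $\alpha$-Hölder mean, an arbitrary variance profile and Gaussian noise, they proved that the squared separation rate is $n^{-4\alpha}+n^{-1/2}$ and that adaptation to $\alpha$ is impossible. For unknown noise they showed that no test is consistent, because random variances can be absorbed into $P$. This leaves open which experiments can replace knowledge of the noise, and how well.

To formulate the problem, write $v(a)=\frac1k\sum_{i\le k}(a_i-\bar a)^2$ for $a\in\mathbb R^k$, and define
$$\Sigma_0=\{V\in[1/M,M]^n:v(V)=0\},\qquad \Sigma_1(\varepsilon)=\{V\in[1/M,M]^n:v(V)\ge\varepsilon^2\},$$
$$\Xi=\{P:E\xi=0,\ E\xi^2=1,\ E\xi^8\le C_\xi\}.$$
Here $M\ge2$, and $C_\xi$ is a sufficiently large constant. For a class $\mathcal M$ of means, the testing risk is
$$\mathcal R(\varepsilon)=\inf_\varphi\Big\{\sup_{\mu\in\mathcal M,\,V\in\Sigma_0,\,P\in\Xi}\mathbb P\{\varphi=1\}+\sup_{\mu\in\mathcal M,\,V\in\Sigma_1(\varepsilon),\,P\in\Xi}\mathbb P\{\varphi=0\}\Big\}.$$
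Define $\mathcal R_G(\varepsilon)$ in the same way, but with $P=N(0,1)$ in the second supremum. Thus $\mathcal R_G$ asks for a test that is always valid and is powerful when the noise happens to be Gaussian.

**Definition 1.** A quantity $\varepsilon_*$ is the *minimax separation rate* if for each $\eta\in(0,1)$ there are positive constants $C_\eta,c_\eta,n_\eta$, depending only on $\eta,m,M,C_\xi$, such that $\mathcal R(C_\eta\varepsilon_*)\le\eta$ and $\mathcal R(c_\eta\varepsilon_*)\ge1-\eta$ for $n\ge n_\eta$. The rate $\varepsilon_G$ is defined likewise from $\mathcal R_G$.

Clearly $\varepsilon_G\lesssim\varepsilon_*\lesssim1$, since $\Sigma_1(\varepsilon)$ is empty for $\varepsilon>M$. A rate of order one means that consistent testing is impossible.

### 1.1 Related work

The closest work is [13]. Its mixture construction is the starting point for Section 2.2, and its use of differences at several lags is borrowed in Section 4.1. Tests for a variance that is a function of covariates remain an active subject; see [9] for one that is robust to covariate-dependent higher moments. Here the $V_i$ have no structure.

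Jiménez-Gamero, Valdora and Rodríguez [11] test homoskedasticity of many populations without assuming normality. If every group has four observations with a common mean, then $(Y_{i1}-Y_{i2})^2(Y_{i3}-Y_{i4})^2/4$ is unbiased for $V_i^2$. The upper bound $n^{-1/2}$ in that case is elementary and is not claimed as new. Fourth-order features of a design have long been known to govern its sensitivity to kurtosis [1, 5], and higher moments are used for identification in short panels [2]. We know of no published lower bounds that account for unknown noise in (1) when units have more than one observation.

Proposition 2.3 is a quantitative statement in the spirit of the Darmois–Skitovich theorem [12]. Bounding cumulants through a zero-free disc is a known device [8, 16].

### 1.2 Main contributions

Two classes of means are studied. In the **linear model**, $\mu_i=X_i\theta_i$ for known matrices $X_i$ and unrestricted vectors $\theta_i$. Let $R_i\subset\mathbb R^{m_i}$ be the orthogonal complement of the columns of $X_i$, and assume $R_i\ne\{0\}$. Write $\langle\cdot\rangle_i$ for the average over $u$ uniform on the unit sphere of $R_i$. Set
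$$b_i=\big\langle\|u\|_4^4\big\rangle_i,\qquad \gamma_i^2=\big\langle(\|u\|_4^4-b_i)^2\big\rangle_i,\qquad I=\sum_i\gamma_i^2,\qquad \nu=\#\{i:\dim R_i\ge2\}.$$
Note that $1/m\le b_i\le1$ and $I\le\nu\le n$. The *one-way layout* is the case where each $X_i$ is a column of ones and $m_i\ge2$. For it, put $n_k=\#\{i:m_i\ge k\}$.

In **nonparametric regression**, $m_i=m$ and every coordinate of $\mu_i$ equals $f(x_i)$, where $x_i=i/n$. We assume only that $|f(x_{i+1})-f(x_i)|\le\Delta$ for a given $\Delta\in[0,\infty]$.

| Model | Noise under the alternative | Squared rate |
|---|---|---|
| Any linear model | Gaussian | $(\sqrt I+\log(2+\nu))^{-1}$ |
| Linear model with $\sqrt I\ge\log(2+\nu)$ | Worst case | $I^{-1/2}$ |
| One-way layout | Gaussian | $(\sqrt{n_4}+\log(2+n_3))^{-1}$ |
| One-way layout | Worst case | $(1+\sqrt{n_4})^{-1}$ |
| Regression, $m=2$ | Worst case | $1\wedge(n^{-1/2}+\Delta^4)$ |
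| Regression, $m=3$ | Worst case | $1\wedge(1+\Delta)n^{-1/2}$ |

*Table 1. Sharp rates when the null allows any noise in $\Xi$. If the noise were known to be Gaussian, every entry would be $n^{-1/2}$.*

The first row shows that the price of robustness depends on the geometry of the design. Suppose all units share one design. Exactly one of three cases occurs.

- If $\|u\|_4$ is not constant on the residual sphere, then $\varepsilon_G^2\asymp n^{-1/2}$.
- If it is constant and the residual dimension is at least two, then $\varepsilon_G^2\asymp1/\log n$.
- If the residual dimension is one, then consistent testing is impossible.

The logarithmic case includes standard designs and occurs in every residual dimension at least two. Counting observations or degrees of freedom therefore does not decide the rate.

The last two rows return to the setting of [13]. For an $\alpha$-Hölder mean, duplicates with unknown noise give $n^{-4\alpha}+n^{-1/2}$, which is exactly the rate of [13] for known Gaussian noise. Triplicates remove the term $n^{-4\alpha}$ and the obstruction to adaptation. They allow consistent testing precisely when $\Delta=o(\sqrt n)$.

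### Notation

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,M,C_\xi$. The Euclidean norm is $|\cdot|$, a bar denotes an average over units, and $\kappa=E\xi^4-3\in[-2,C_\xi]$. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and is applied to random variables through their laws. It is subadditive over products, does not increase under a common randomized map, and satisfies $d_{TV}^2\le H^2\le\chi^2$.

## 2 Arbitrary linear designs

**Theorem 2.1.** *In the linear model, uniformly over $X_1,\dots,X_n$,*
$$\varepsilon_G^2\asymp\frac1{\sqrt I+\log(2+\nu)},\qquad\qquad \varepsilon_*^2\lesssim\frac1{1+\sqrt I}.$$
*In particular, $\varepsilon_*^2\asymp I^{-1/2}$ whenever $\sqrt I\ge\log(2+\nu)$.*

*Remark 1.* If $u_1+u_2+u_3=0$, then $\sum u_j^4=\frac12(\sum u_j^2)^2$, so triplicates have $\gamma_i=0$. The same holds for three matched pairs (the additive $2\times3$ layout) and for the $3\times3$ Latin square, whose residual vectors consist of signed copies of a triplicate residual. Two duplicated treatments have residuals $(a,-a,b,-b)$, so $\gamma_i>0$. All four designs have two residual degrees of freedom.

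In general, $\gamma_i=0$ means that $R_i$ is, up to scale, an isometric copy of Euclidean space in $\ell_4^{m_i}$. Such subspaces correspond to spherical cubature formulas and exist in every dimension once $m_i$ is large enough [15].

### 2.1 Upper bound

For a unit vector $u\in R_i$,
$$E(u\cdot Y_i)^2=V_i,\qquad E(u\cdot Y_i)^4=V_i^2\big(3+\kappa\|u\|_4^4\big).$$
Define
$$S_i=\langle(u\cdot Y_i)^2\rangle_i,\qquad F_i=\langle(u\cdot Y_i)^4\rangle_i,\qquad K_i=\big\langle(\|u\|_4^4-b_i)(u\cdot Y_i)^4\big\rangle_i .$$
Their expectations are $V_i$, $\ V_i^2(3+\kappa b_i)$ and $\kappa\gamma_i^2V_i^2$. Since $S_i^2\le F_i\le M^2|\xi_i|^4$ and $|K_i|\le\gamma_iM^2|\xi_i|^4$, we have $EF_i^2\lesssim1$ and $EK_i^2\lesssim\gamma_i^2$.

For $k\in[-2,C_\xi]$, put
$$\hat T(k)=\frac1n\sum_i\frac{F_i}{3+kb_i}-\bar S^2.$$
The units are independent and each denominator is at least one. Hence
$$E|\hat T(\kappa)-v(V)|\lesssim n^{-1/2},\qquad |\hat T(k)-\hat T(\kappa)|\le|k-\kappa|\,\bar F.\tag{2}$$
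The task is therefore to learn $\kappa$. When $I\ge1$, define
$$\hat K=\frac1I\sum_iK_i,\qquad \hat w=\frac1{3I}\sum_i(\gamma_i^2F_i-b_iK_i),$$
and let $\hat\kappa$ be the point of $[-2,C_\xi]$ nearest to $\hat K/(\hat w\vee M^{-2})$.

**Proposition 2.2.** *If $I\ge1$, then $E|\hat T(\hat\kappa)-v(V)|\lesssim I^{-1/2}$ for every $P\in\Xi$ and $V\in[1/M,M]^n$.*

*Proof.* Let $w=I^{-1}\sum_i\gamma_i^2V_i^2\ge M^{-2}$. Then $E\hat K=\kappa w$ and $E\hat w=w$, and both variances are $O(1/I)$. Moreover,
$$|\hat\kappa-\kappa|\le M^2\big(|\hat K-\kappa w|+|\kappa||\hat w-w|\big).$$
So $E(\hat\kappa-\kappa)^2\lesssim1/I$. Apply (2), the Cauchy–Schwarz inequality and $I\le n$. ∎

When $I=0$, fourth moments no longer separate kurtosis from heteroskedasticity. The data can still certify that $\kappa$ is small, through complex contrasts.

For each of the $\nu$ units with $\dim R_i\ge2$, choose orthonormal $u,u'\in R_i$. Let $c_i$ be $u+\mathrm iu'$ divided by one of its coordinates of largest modulus. Then $|c_{ij}|\le1$ for all $j$, and one coordinate equals $1$. Define
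$$Z_i=\sum_jc_{ij}Y_{ij},\qquad \hat\Psi(z)=\frac1\nu\sum_ie^{zZ_i},\qquad T=\sqrt{2mM\log\nu},\qquad \zeta=\frac{\log\nu}{8mT},$$
where $i$ ranges over these units. Consider the event
$$\mathcal A=\Big\{\max_i|Z_i|\le T\Big\}\cap\Big\{\min_{z\in\mathbb C,\ |z|\le\zeta}|\hat\Psi(z)|\ge\tfrac12\Big\}.$$

Under Gaussian noise, each $Z_i$ is rotationally symmetric, so $E\hat\Psi\equiv1$ whatever the variances are. Under the null, after truncation, the moment generating function of the errors is a factor of $E\hat\Psi$. A large kurtosis forces that factor to have a zero near the origin.

**Proposition 2.3.** *There are constants $C_0,\nu_0$ such that the following hold for $\nu\ge\nu_0$.*

*(i) If $P=N(0,1)$ and $V\in[1/M,M]^n$, then $\mathbb P(\mathcal A^c)\lesssim\nu^{-1/4}$.*

*(ii) If $V\in\Sigma_0$, $P\in\Xi$ and $|\kappa|>C_0/\log\nu$, then $\mathbb P(\mathcal A)\lesssim\nu^{-1/4}$.*

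The proof is in Appendix A.

*Proof of the upper bounds in Theorem 2.1.* If $I\ge1$, reject when $\hat T(\hat\kappa)>CI^{-1/2}$. By Proposition 2.2 and Markov's inequality, the risk against $v(V)\ge2CI^{-1/2}$ is $O(1/C)$. If $I<1$, the bound on $\varepsilon_*$ is trivial.

It remains to show $\varepsilon_G^2\lesssim1/\log(2+\nu)$, for which we may assume that $\nu$ exceeds a constant depending on $\eta$. Reject when $\mathcal A$ occurs and $\hat T(0)>C/\log\nu$.

Under a null with $|\kappa|>C_0/\log\nu$, part (ii) bounds the rejection probability. Under any other null, (2) gives $E|\hat T(0)|\lesssim1/\log\nu$. Under a Gaussian alternative with $v(V)\ge2C/\log\nu$, use part (i) and (2) with $\kappa=0$. The total risk is $O(1/C+\nu^{-1/4})$.

The design is known, so the better of the two tests can be used. ∎

### 2.2 Lower bound

We compare independent random variances for the observations with one random variance for the whole unit. The former is homoskedastic, because the randomness belongs to the noise law.

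For small $\rho>0$, let $g,g_i,g_{ij}$ be independent standard normal variables, each conditioned to have absolute value at most $1/(2\rho)$. Let $P_\rho$ be the Gaussian scale mixture $N(0,1+\rho g)$, which lies in $\Xi$. Consider
$$H_0:\ V_i=1,\ \ P=P_\rho,\qquad\qquad H_1:\ V_i=1+\rho\sqrt{b_i}\,g_i,\ \ P=N(0,1).\tag{3}$$
If $R_i$ is spanned by a single unit vector $u$, take instead $V_i=1+\rho\sum_ju_j^2g_{ij}$ under $H_1$. The residual of such a unit has the same law under both hypotheses.

Ignoring the truncation, the characteristic functions of any other residual at $t\in R_i$ are
$$\exp\big(-|t|^2/2+\rho^2\|t\|_4^4/8\big)\quad\text{and}\quad\exp\big(-|t|^2/2+\rho^2b_i|t|^4/8\big).$$
They coincide when $\gamma_i=0$. The next result, proved in Appendix A, accounts for both the mismatch and the truncation.

**Proposition 2.4.** *For $\rho$ below a constant, the two densities $p_0,p_1$ of the projection of $Y_i$ on $R_i$ under (3) satisfy*
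$$H^2(p_0,p_1)\lesssim\rho^4\gamma_i^2+e^{-1/(48\rho^2)}.$$

*Proof of the lower bound in Theorem 2.1.* Take $\rho^2=c/(\sqrt I+\log(2+\nu))$. The squared Hellinger distances sum to at most a constant times
$$\rho^4I+\nu e^{-1/(48\rho^2)}\le c^2+(2+\nu)^{1-1/(48c)},$$
which tends to zero with $c$, uniformly over designs.

Under $H_1$, the variables $(V_i-1)/\rho$ are independent and centered, with bounded fourth moments and variances $b_i\operatorname{Var}(g)\ge1/(2m)$. Hence $v(V)\ge\rho^2/(4m)$ with probability $1-O(1/n)$. Also $V_i\in[1/2,3/2]$. Lemma C.1 completes the proof. ∎

## 3 One-way layouts

For one-way layouts, the worst-case rate can be found in every regime.

**Theorem 3.1.** *For arbitrary group sizes $2\le m_i\le m$,*
$$\varepsilon_G^2\asymp\frac1{\sqrt{n_4}+\log(2+n_3)},\qquad\qquad\varepsilon_*^2\asymp\frac1{1+\sqrt{n_4}}.$$

Thus $n$ triplicates contribute as much to the Gaussian rate as $\log^2n$ larger groups. They contribute nothing to the worst-case rate.

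### 3.1 Upper bound

We have $\nu=n_3$, and $\gamma_i=0$ for $m_i\le3$. For $m_i\ge4$, the contrasts $(1,-1,0,\dots)/\sqrt2$ and $(1,1,-1,-1,0,\dots)/2$ have different $\ell_4$ norms, so $\gamma_i\asymp1$. Hence $I\asymp n_4$, and Theorem 2.1 gives everything except the lower bound on $\varepsilon_*$.

### 3.2 Lower bound

The logarithm in Section 2.2 came from truncation. To remove it, we use an exact identity. Whenever $z_1\cdots z_k=1$,
$$\frac1{81}\prod_j(2-z_j)+\frac{80}{81}\prod_j\frac{1+z_j}2-\prod_j\frac{1+2z_j}3=\sum_{\substack{J\subset\{1,\dots,k\}\\|J|\ge4}}a_{|J|}\prod_{j\in J}(z_j-1),\tag{4}$$
where $|a_d|\le1$.

To verify (4), let $e_d$ be the elementary symmetric polynomials in the variables $z_j-1$. The left side is $\sum_dc_de_d$, with
$$c_d=\tfrac1{81}(-1)^d+\tfrac{80}{81}2^{-d}-(2/3)^d.$$
Here $c_0=0$ and $c_1=c_2=c_3=-15/81$. The constraint says that $\sum_{d\ge1}e_d=0$. So (4) holds with $a_d=c_d+15/81$.

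Dividing (4) by $\prod_j(2-z_j)$ gives it a probabilistic meaning. Let $G^p$ be the sum of a Bernoulli$(p)$ variable and an independent geometric variable with masses $2^{-x-1}$ at $x=0,1,\dots$. Its generating function is $(1-p+pz)/(2-z)$, its mean is $1+p$, and its variance is $2+p(1-p)$. Subscripts below denote independent copies, and all ingredients of a construction are independent.

**Proposition 3.2.** *Let $k\le m+1$. Let $U_1,\dots,U_k$ have densities, and put $\delta_j=H^2(U_j,U_j+1)$. With a single $B\sim\mathrm{Bernoulli}(80/81)$, set*
$$A_j=G_j^{2/3}+U_j,\qquad A_j'=B\,G_j^{1/2}+U_j.\tag{5}$$
*Then*
$$H^2\big((A_j-A_k)_{j<k},\,(A_j'-A_k')_{j<k}\big)\lesssim\sum_{|J|=4}\prod_{j\in J}\delta_j.$$
*In particular, the two laws are equal when $k\le3$.*

Next we choose $U_j$ so that adding $G^{1/2}_j$ changes only location and scale. For a positive multiple $N$ of three, define
$$\lambda=2^{-1/N},\qquad W=\sum_{l\ge1}\lambda^l\big(G_l^{1/2}-\tfrac32\big),\qquad s^2=\frac{9/4}{1-\lambda^2}.$$
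Then $N\le s^2\lesssim N$ and $\lambda^2>1/2$. Let $\xi^N=(G^{1/2}_0-\frac32+W)/s$, which has mean zero and variance one. Shifting the summation index shows that
$$W/s\overset d=\lambda\,\xi^N.\tag{6}$$

**Lemma 3.3.** *For every $p\in[0,1]$, the standardized law of $G^p+W$ belongs to $\Xi$. Moreover, $H^2(W,W+1)\le36/N$. If $U$ is a sum of three independent uniform variables on $[0,L]$, then $H^2(U,U+1)\le12/L^2$.*

Both results are proved in Appendix B.

*Proof of the lower bound in Theorem 3.1.* Independently in each group, use (5) with $k=m_i$ and $U_j=W_j$.

Under the null, put $Y_{ij}=A_j/s$. All observations are i.i.d., with variance in $[\lambda^2,1]$ and standardized law in $\Xi$.

Under the alternative, put $Y_{ij}=A_j'/s$. By (6), conditionally on the $B_i$, this is model (1) with noise distributed as $\xi^N$, group means $3B_i/(2s)$, and
$$V_i=\lambda^2+(1-\lambda^2)B_i.$$
With probability $1-O(1/n)$,
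$$v(V)=(1-\lambda^2)^2\,\bar B(1-\bar B)\gtrsim N^{-2}.\tag{7}$$

The residuals are functions of within-group differences. By Proposition 3.2 and Lemma 3.3, their squared Hellinger distances sum to $O(n_4N^{-4})$. Take $N=3\lceil K(1+n_4)^{1/4}\rceil$ with $K$ large depending on $\eta$, and apply Lemma C.1. ∎

*Remark 2.* Exact confounding also occurs with symmetric noise. The Jacobi functions $\operatorname{cn}$ and $\operatorname{dn}$ of modulus $k\in(0,1)$ have cosine series with positive coefficients [7, §22.11], so they are characteristic functions of symmetric laws. The addition formulas [7, (22.8.2)–(22.8.3)] give
$$\prod_{j\le3}\operatorname{dn}t_j=1-k^2+k^2\prod_{j\le3}\operatorname{cn}t_j\qquad\text{when }t_1+t_2+t_3=0.$$
For any $\lambda\in(0,1)$, put $\phi(t)=\prod_{l\ge0}\operatorname{cn}(\lambda^lt)$. On the same plane,
$$\prod_j\big[\operatorname{dn}(t_j)\phi(\lambda t_j)\big]=(1-k^2)\prod_j\phi(\lambda t_j)+k^2\prod_j\phi(t_j).$$
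So two variance levels, in any ratio and any proportions, can produce exactly the residual law of homoskedastic triplicates.

## 4 Nonparametric regression

**Theorem 4.1.** *With $m$ observations at each design point, uniformly over $\Delta\in[0,\infty]$,*
$$\varepsilon_*^2\asymp\begin{cases}1,&m=1,\\ 1\wedge(n^{-1/2}+\Delta^4),&m=2,\\ 1\wedge(1+\Delta)n^{-1/2},&m=3,\\ n^{-1/2},&m\ge4.\end{cases}$$
*The lower bounds hold even if $|f(x_i)|\le\Delta/2$ for all $i$.*

The case $m=1$ is due to [13], and $m\ge4$ is elementary. They are included to complete the picture.

*Remark 3.* A Hölder ball of exponent $\alpha$ and radius $M$ has increments at most $Mn^{-(\alpha\wedge1)}$. For $\alpha<1$, it contains a piecewise linear interpolant of any values bounded by $n^{-\alpha}/2$. Its squared rate is therefore $n^{-1/2}+n^{-4\alpha}$ for $m=2$ and $n^{-1/2}$ for $m\ge3$. For $m=3$, the test below with $\Delta=2M$ attains the rate for all $\alpha$ simultaneously.

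### 4.1 Upper bound

The case $m\ge4$ follows from Theorem 3.1.

**Duplicates.** We may assume $\Delta\le1$. For $\ell=1,2$ and $i\le n-\ell$, let $D_{ij}^{\ell}=(Y_{i+\ell,j}-Y_{ij})^2$. Its expectation is
$$a_i^\ell=V_i+V_{i+\ell}+\big(f(x_{i+\ell})-f(x_i)\big)^2.$$
Let $\hat T_\ell$ be the empirical covariance, over $i$, of $D^\ell_{i1}$ and $D^\ell_{i2}$.

**Proposition 4.2.** *Let $m=2$, $\Delta\le1$ and $Q=v(a^1)+v(a^2)$. Then $E|\hat T_1+\hat T_2-Q|\lesssim n^{-1/2}$. Under the null, $Q\lesssim\Delta^4$. In general, $v(V)\lesssim Q+\Delta^4+n^{-1}$.*

*Proof.* The two replicates are independent, so $E[D^\ell_{i1}D^\ell_{i2}]=(a_i^\ell)^2$. Each average in $\hat T_\ell$ has summands with bounded second moments, and summands more than two indices apart are independent. This gives the first claim. The second is immediate. For the third, as in [13], write for $i\le n-2$
$$2V_i=a_i^1+a_i^2-a_{i+1}^1+O(\Delta^2).$$
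Subtract the constant $\overline{a^2}$, square and average, using $v(V)=\min_c\frac1n\sum_i(V_i-c)^2$. ∎

Rejecting when $\hat T_1+\hat T_2>C(n^{-1/2}+\Delta^4)$ proves the upper bound.

**Triplicates.** Fourth moments of the residuals do not identify $\kappa$, but the covariance of the sample skewness with the sample mean does carry it. Here $S_i$ is the sample variance. Let $\bar Y_i$ be the group mean, and let $C_i=\frac32\sum_j(Y_{ij}-\bar Y_i)^3$ be Fisher's third $k$-statistic [10]. With $\tau=E\xi^3$,
$$ES_i^2=V_i^2(2+\kappa/3),\qquad EC_i=\tau V_i^{3/2},\qquad\operatorname{Cov}(C_i,\bar Y_i)=\kappa V_i^2/3.\tag{8}$$
For the last formula, each residual has coefficients $(\frac23,-\frac13,-\frac13)$ and is uncorrelated with $\bar Y_i$. Its cube therefore has covariance $2\kappa V_i^2/27$ with $\bar Y_i$.

Pair neighboring groups by setting $i'=i+1$ for odd $i<n$, and $i'=i-1$ otherwise. Define
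$$\hat T_3=\frac1{2n}\sum_i\big[S_i^2-C_i(\bar Y_i-Y_{i'1})\big]-\bar S^2,\qquad \hat T_4=\frac1n\sum_i|Y_{i1}-Y_{i2}|^3(Y_{i3}-Y_{i'1}).$$

**Proposition 4.3.** *Let $m=3$ and $\Delta<\infty$. There is a deterministic $Q\ge v(V)$ such that*
$$E\big|\hat T_3+|\hat T_4|-Q\big|\lesssim(1+\Delta)n^{-1/2}.$$
*Under the null, $Q\lesssim\Delta/n$.*

*Proof.* Put $d_i=f(x_i)-f(x_{i'})$, $\ \theta=\frac1n\sum_iV_i^{3/2}d_i$ and $\tau'=E|\xi_1-\xi_2|^3$. By (8), the bracket in $\hat T_3$ has expectation $2V_i^2-\tau V_i^{3/2}d_i$, so the kurtosis cancels. The $i$th summand of $\hat T_4$ has expectation $\tau'V_i^{3/2}d_i$.

All summands have second moments $O((1+\Delta)^2)$, and they fall into independent blocks of size at most three. Hence $\hat T_3$ and $\hat T_4$ are within $O((1+\Delta)n^{-1/2})$, in $L^1$, of $v(V)-\tau\theta/2$ and $\tau'\theta$.

Set $Q=v(V)-\tau\theta/2+\tau'|\theta|$. Jensen's inequality gives $\tau'\ge E|\xi|^3\ge|\tau|$, so $Q\ge v(V)$. Under the null, the $d_i$ cancel in pairs with at most one left over, so $|\theta|\lesssim\Delta/n$. ∎

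Rejecting when $\hat T_3+|\hat T_4|>C(1+\Delta)n^{-1/2}$ proves the upper bound.

### 4.2 Lower bound

Each construction below is made independently at the $n$ design points, and Lemma C.1 is then applied.

**The term $n^{-1/2}$.** Take $f=0$ and Gaussian noise. Compare $V_i=1$ with $V_i=1\pm\rho$, where the signs are random. A Gaussian integral gives, for one unit,
$$1+\chi^2=\tfrac12(1-\rho^2)^{-m/2}+\tfrac12(1+\rho^2)^{-m/2}=1+O(\rho^4).$$
Choose $\rho^2=cn^{-1/2}$. Then $v(V)\ge\rho^2/2$ with probability $1-O(1/n)$, and the divergences sum to $O(c^2)$. The same argument, together with (2), gives the known-Gaussian benchmark in Table 1.

**Single observations** [13, Section 3.1]. The alternative just described, with $\rho=1/2$, has the same law as a null with noise $\frac12N(0,\frac12)+\frac12N(0,\frac32)$.

**Duplicates.** By monotonicity, assume $0<\Delta\le1$. For all $z_1,z_2$,
$$\frac19(2-z_1)(2-z_2)+\frac89\cdot\frac{1+z_1}2\cdot\frac{1+z_2}2=\frac{2+z_1z_2}3.$$
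Divide by $(2-z_1)(2-z_2)$ and compare generating functions. With $B\sim\mathrm{Bernoulli}(8/9)$ and $B'\sim\mathrm{Bernoulli}(1/3)$, we obtain
$$\Big(\frac{B\,G_j^{1/2}+W_j}s\Big)_{j=1,2}\ \overset d=\ \Big(\frac{B'+G_j^0+W_j}s\Big)_{j=1,2}.$$

The right side is homoskedastic, with $f(x_i)=(1+B_i')/s$ and variance in $[\lambda^2,1]$. By (6), the left side has noise $\xi^N$, means $f(x_i)=3B_i/(2s)$ and variances $V_i=\lambda^2+(1-\lambda^2)B_i$.

Take $N=3\lceil6/\Delta^2\rceil$, so that all means lie in $[0,2/s]\subset[0,\Delta/2]$. The data have identical laws under the two hypotheses. As in (7), $v(V)\gtrsim N^{-2}\asymp\Delta^4$ with probability $1-O(1/n)$.

**Triplicates.** By monotonicity and the $n^{-1/2}$ bound, assume $1\le\Delta\le\sqrt n$. The idea is to let the regression function act as a hidden fourth observation. Take
$$N=3\big\lceil K(n/\Delta^2)^{1/4}\big\rceil\quad(K\ge1),\qquad L=s\Delta/8\gtrsim n^{1/8}.$$
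Use (5) with $k=4$, with $U_j=W_j$ for $j\le3$, and with $U_4$ a sum of three uniform variables on $[0,L]$. For $j\le3$, put
$$Y_{ij}=(A_j-A_4)/s\ \text{ under the null},\qquad Y_{ij}=(A_j'-A_4')/s\ \text{ under the alternative}.$$

Conditionally on $B$ and the fourth coordinate, the noise laws and variances are those of Section 3.2. The means are $(\frac53-A_4)/s$ and $(\frac32B-A_4')/s$.

Since $\mathbb P(G^p>L)\le2^{1-L}$, all $n$ fourth coordinates lie in $[0,4L]$ with probability at least $1-n2^{1-L}$, which tends to one. On that event, and for large $n$, every mean is at most $4L/s=\Delta/2$ in absolute value.

By Proposition 3.2 and Lemma 3.3, the squared Hellinger distances sum to at most a constant times
$$nN^{-3}L^{-2}\asymp nN^{-4}\Delta^{-2}\le K^{-4}.$$
By (7), $v(V)\gtrsim N^{-2}\asymp K^{-2}\Delta n^{-1/2}$ with high probability. Taking $K$ large completes the proof of Theorem 4.1. ∎

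## 5 Discussion

The lower bounds of Sections 2 and 3 compare laws of residuals. They therefore apply to every residual-based test even when all means are zero. This includes any recalibration of the Bartlett, Levene and Brown–Forsythe statistics. Theorem 4.1 shows that such tests can be far from optimal. With triplicates and bounded means they cannot be uniformly consistent, whereas a test that also uses the group means attains $n^{-1/2}$.

The quantity $I$ can be computed before any data are collected, so it can serve as a design criterion. Since the noise law is shared, a small number of units with $\gamma_i>0$ calibrates the whole experiment.

One regime remains open. For a general linear design with $\sqrt I\ll\log\nu$, we have determined $\varepsilon_G$, but have only placed $\varepsilon_*^2$ between $1/\log\nu$ and $1/(1+\sqrt I)$. One-way layouts attain the upper end. We do not know whether three matched pairs do. We have also assumed eight moments, where [13] assumes four, and variances bounded away from zero. The dependence on $m$ has not been tracked.

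# Supplement

## A Arbitrary linear designs

### A.1 Proof of Proposition 2.3

**Part (i).** Each $Z_i$ is a centered, rotationally symmetric complex Gaussian variable with $E|Z_i|^2\le mM$. Hence
$$\mathbb P(|Z_i|>T)\le e^{-T^2/(mM)}=\nu^{-2}.$$
For $k\ge1$, we have $EZ_i^k=0$ and $E|Z_i|^{2k}\le k!(mM)^k$. Expanding the exponential and using independence gives
$$E\sup_{|z|\le\zeta}|\hat\Psi(z)-1|\le\nu^{-1/2}\sum_{k\ge1}\frac{(\zeta\sqrt{mM})^k}{\sqrt{k!}}\le\sqrt2\,\nu^{-1/2}e^{mM\zeta^2}.$$
The last step is the Cauchy–Schwarz inequality with weights $2^{-k}$. Since $mM\zeta^2=\log\nu/(128m^2)$, Markov's inequality and a union bound prove (i).

**Part (ii).** Write $\epsilon_{ij}=\sigma\xi_{ij}$, where $\sigma^2$ is the common variance. Put $\pi=\mathbb P(|\epsilon|>2T)$.

First suppose $\pi>\nu^{-1/2}$. The variable $Z_i$ is one error plus an independent remainder with second moment at most $mM$. That remainder has modulus at most $T$ with probability at least $1/2$. So $\mathbb P(|Z_i|>T)\ge\pi/2$, and $\mathbb P(\mathcal A)\le e^{-\sqrt\nu/2}$.

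Now suppose $\pi\le\nu^{-1/2}$. Let $\epsilon'=\epsilon\,\mathbf 1\{|\epsilon|\le2T\}$ and $\psi(z)=Ee^{z\epsilon'}$. For $k\le4$,
$$|E\epsilon^k-E\epsilon'^k|\le(E\epsilon^{2k})^{1/2}\pi^{1/2}\lesssim\nu^{-1/4}.$$
Thus the fourth cumulant of $\epsilon'$ is $\sigma^4\kappa+O(\nu^{-1/4})$.

We claim that $\psi$ has a zero in $|z|\le\zeta$. Recall Carathéodory's inequality: if $h$ is analytic on $|z|<\zeta$ with $h(0)=0$ and $\operatorname{Re}h\le a$, then $|h^{(k)}(0)|\le2a\,k!/\zeta^k$. If $\psi$ had no zero, this would apply to $h=\log\psi$ with $a=2T\zeta$. The fourth cumulant of $\epsilon'$ would then be at most
$$96T/\zeta^3\lesssim1/\log\nu$$
in absolute value. Since $\sigma^2\ge1/M$, this contradicts $|\kappa|>C_0/\log\nu$ when $C_0$ is large.

Fix such a zero $z_0$. Let $Z_i'$ and $\hat\Psi'$ be computed from the truncated errors. One coordinate of $c_i$ equals $1$, so for every $i$,
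$$Ee^{z_0Z_i'}=\prod_j\psi(c_{ij}z_0)=0.$$
Also $|e^{z_0Z_i'}|\le e^{2mT\zeta}=\nu^{1/4}$. By independence, $E|\hat\Psi'(z_0)|\le\nu^{-1/4}$.

On $\mathcal A$, we also have $|e^{z_0Z_i}|\le\nu^{1/4}$. Since $\mathbb P(Z_i\ne Z_i')\le m\pi$,
$$\tfrac12\mathbb P(\mathcal A)\le E\big[|\hat\Psi(z_0)|\mathbf 1_{\mathcal A}\big]\le\nu^{-1/4}+2m\pi\nu^{1/4}\lesssim\nu^{-1/4}.\qquad∎$$

### A.2 Proof of Proposition 2.4

The case $\dim R_i=1$ was settled in Section 2.2. Otherwise, drop the index $i$ and use orthonormal coordinates on $R$. Both $p_0$ and $p_1$ are mixtures of centered Gaussian densities whose covariance eigenvalues lie in $[1/2,3/2]$. Their characteristic functions, for $t\in R\subset\mathbb R^{m_i}$, are
$$\Phi_0(t)=e^{-|t|^2/2}\prod_jEe^{-\rho gt_j^2/2},\qquad\Phi_1(t)=e^{-|t|^2/2}Ee^{-\rho\sqrt b\,g|t|^2/2}.$$
Both are at most $e^{-|t|^2/4}$.

**Comparison of characteristic functions.** Put $\omega=e^{-1/(32\rho^2)}$. Completing the square shows that for $|y|\le1/(4\rho)$,
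$$Ee^{-yg}=e^{y^2/2}\,\frac{\mathbb P\{|N(-y,1)|\le1/(2\rho)\}}{\mathbb P\{|N(0,1)|\le1/(2\rho)\}}=e^{y^2/2}(1+O(\omega)).$$
Therefore, on the ball $|t|^2\le1/(2\rho^2)$,
$$\Phi_1(t)=\Phi_0(t)e^{q(t)}(1+O(\omega)),\qquad q(t)=\frac{\rho^2}8\big(b|t|^4-\|t\|_4^4\big).$$
On this ball, $|q(t)|\le|t|^2/16$. The quartic form $q$ has $L^2$ norm $\rho^2\gamma/8$ on the unit sphere of $R$. By equivalence of norms, its coefficients are $O(\rho^2\gamma)$.

Define
$$h=\big(1+q(\partial)+\tfrac12q(\partial)^2\big)p_0.$$
Because $q$ is homogeneous of degree four, the Fourier transform of $h$ is $\hat h=\Phi_0(1+q+q^2/2)$. Inside the ball, Taylor's theorem gives
$$|\Phi_1-\hat h|\lesssim e^{-3|t|^2/16}\big((\rho^2\gamma)^3|t|^{12}+\omega\big).$$
Outside the ball, $|\Phi_1-\hat h|\lesssim(1+|t|^8)e^{-|t|^2/4}$, whose integral there is $O(\omega)$. Fourier inversion yields
$$\|p_1-h\|_\infty\lesssim(\rho^2\gamma)^3+\omega.\tag{9}$$

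**Comparison of densities.** Applying $q(\partial)+\frac12q(\partial)^2$ to a Gaussian component of $p_0$ multiplies it by a polynomial of degree at most eight with coefficients $O(\rho^2\gamma)$. This has two consequences. First, the Cauchy–Schwarz inequality over the mixing variable gives
$$\int\frac{(h-p_0)^2}{p_0}\lesssim\rho^4\gamma^2.$$
Second, $|p_1(y)-h(y)|\lesssim e^{-|y|^2/4}$. Take the geometric mean of this bound and (9), with weights $1/3$ and $2/3$, and integrate. The result is
$$\int|p_1-h|\lesssim\rho^4\gamma^2+\omega^{2/3}.$$

Finally, inserting $\sqrt{h\vee0}$ between $\sqrt{p_1}$ and $\sqrt{p_0}$ gives
$$(\sqrt{p_1}-\sqrt{p_0})^2\le2|p_1-h|+2(h-p_0)^2/p_0.$$
Integration completes the proof. ∎

## B One-way layouts

### B.1 Proof of Proposition 3.2

Let $p_j$ be the density of $G^0+U_j$, and put $\nabla p_j(y)=p_j(y-1)-p_j(y)$. The density of $A_j$ is $q_j(y)=\frac13p_j(y)+\frac23p_j(y-1)$. Write $q=\bigotimes_jq_j$ and
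$$w(y)=\sum_{|J|\ge4}a_{|J|}\prod_{j\in J}\nabla p_j(y_j)\prod_{j\notin J}p_j(y_j).$$

In (4), set $z_j=e^{\mathrm it_j}$, divide by $\prod_j(2-z_j)$, and multiply by $\prod_jEe^{\mathrm it_jU_j}$. This gives
$$Ee^{\mathrm it\cdot A'}-Ee^{\mathrm it\cdot A}=\int e^{\mathrm it\cdot y}w(y)\,dy\qquad\text{whenever }\sum_jt_j=0.$$
These frequencies determine the image of a finite signed measure under $Dy=(y_j-y_k)_{j<k}$. Hence the law of $DA'$ minus the law of $DA$ is the image of $w(y)\,dy$.

Since $w$ vanishes wherever $q$ does, this difference has density $E[(w/q)(A)\mid DA]$ with respect to the law of $DA$. By Jensen's inequality,
$$H^2(DA,DA')\le\chi^2(DA',DA)\le\int w^2/q.$$

Now $p_j(y)+p_j(y-1)\le3q_j(y)$. It follows that $\int p_j^2/q_j\le3$ and
$$\int\frac{(\nabla p_j)^2}{q_j}\le6\int\Big(\sqrt{p_j(y-1)}-\sqrt{p_j(y)}\Big)^2dy\le6\delta_j.$$
The term of $w$ indexed by $J$ therefore has squared norm $O(\prod_{j\in J}\delta_j)$ in $L^2(1/q)$. There are boundedly many terms, and each $\delta_j\le2$. The claim follows. ∎

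### B.2 Proof of Lemma 3.3

After centering, $G^p+W$ is a sum of independent centered variables, each satisfying $EX^8\le C(EX^2)^4$ with an absolute constant $C$. The Marcinkiewicz–Zygmund and Minkowski inequalities give the same bound for the sum, with a larger absolute constant. This proves membership in $\Xi$.

Let $p$ be the density of a sum of three independent uniform variables whose ranges have lengths in $[1,2]$. Then $p'$ is Lipschitz with constant at most $4$. Since $p\ge0$, Taylor's inequality gives $(p')^2\le8p$. The support has length at most $6$, so $\int((\sqrt p)')^2\le12$. Consequently,
$$H^2\big(p,p(\cdot-\delta)\big)\le12\delta^2.\tag{10}$$
Rescaling proves the claim about $U$.

For $W$, we use an observation on Bernoulli convolutions that goes back to Wintner [18]. The variable $W$ contains the independent summand $\sum_{l\ge1}\lambda^l\beta_l$, where the $\beta_l$ are fair bits. Since $\lambda^N=1/2$,
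$$\sum_{l\ge1}\lambda^l\beta_l=\sum_{r=1}^N\lambda^r\sum_{a\ge0}2^{-a}\beta_{r+aN}.$$
The inner sums are independent and uniform on $[0,2]$. So this summand is a sum of $N$ independent uniform variables whose ranges have lengths $2\lambda^r\in[1,2]$.

Split them into $N/3$ triples, and shift the sum of each triple by $3/N$. This shifts $W$ by one. By (10), subadditivity and data processing,
$$H^2(W,W+1)\le\frac N3\cdot12\Big(\frac3N\Big)^2=\frac{36}N.\qquad∎$$

## C Auxiliary result

The following is Le Cam's method, in the form used above.

**Lemma C.1.** *For each hypothesis, fix an allowed noise law and a prior on $(\mu,V)$ that gives probability at least $1-\eta/4$ to the corresponding parameter space. Suppose the units are independent under both mixtures, and the squared Hellinger distances between the two laws of $Y_i$ sum to at most $\eta^2/4$. Then the testing risk is at least $1-\eta$. In the linear model, $Y_i$ may be replaced by its projection on $R_i$.*

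*Proof.* The two mixtures are within total variation distance $\eta/2$, so the two average errors of any test sum to at least $1-\eta/2$. Each average error exceeds the corresponding worst-case error by at most $\eta/4$. This proves the first claim.

For the second, add $t\chi_i$ to $\mu_i$ under both priors, where the $\chi_i$ are independent standard Gaussian vectors in $R_i^\perp$. The means remain admissible. Decompose the original data into residuals $e$ and fitted values $y$. By dominated convergence, the total variation distance between $(e,y+t\chi)$ and $(e,t\chi)$ tends to zero as $t\to\infty$. The distance between the two mixtures therefore tends to the distance between their residual laws. ∎
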